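# Adaptive multipreconditioning and the worst-case number of local solves in balancing domain decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many local solves are needed to solve a balancing domain decomposition (BDD) system in exact arithmetic, when each of the $N$ subdomains has a bounded number of neighbors. A number $k_s$ is attached to subdomain $s$: it is the classical conjugate gradient iteration bound for the GenEO spectrum of that subdomain alone. A deterministic multipreconditioned algorithm, with no eigenvalue problem and no threshold to tune, is shown to reach a relative energy error $\varepsilon\le 1/N$ with $O(n_0+\sum_s k_s)$ local solves. Here $n_0$ is the total dimension of the local kernels. For small $\varepsilon$, a matching worst-case lower bound is proven for all solvers that access the problem through local solves, including randomized ones with a mean square guarantee. It holds for algebraic problems whose local spectra obey prescribed bounds that are equal within pairs of subdomains. A variant with a fixed threshold never builds more coarse vectors in a subdomain than GenEO, and its number of global steps obeys the GenEO bound up to a constant. Both algorithms may synchronize often. Order $N$ synchronizations are shown to be unavoidable, in the worst case, for deterministic solvers whose number of local solves does not grow with the size of the subdomains.

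**Key words.** conjugate gradient, multipreconditioning, domain decomposition, BDD, GenEO, coarse space, lower bounds

**AMS subject classifications.** 65F10, 65N55, 65Y20

## 1. Introduction

Let $Ax_*=b$ be a symmetric positive definite system with a preconditioner $H=\sum_{s=1}^N H^s$. The main example is balancing domain decomposition (BDD) [15]. There, applying $A$ or $H$ takes one *local solve* in each of $N$ subdomains, and these solves are the usual measure of cost. The eigenvalues of the preconditioned operator are at least $1$, but heterogeneous coefficients can make many of them very large. The classical bound for the conjugate gradient (CG) method charges one iteration for each large eigenvalue [2]. All $N$ subdomains therefore pay for a difficulty located in one of them.

Spectral coarse spaces [16, 22, 23] remove these eigenvalues in advance. In the GenEO method for BDD [23], every subdomain solves a generalized eigenvalue problem and contributes the eigenvectors that lie below a threshold $\tau$. The condition number is then at most $\mathcal N/\tau$, where $\mathcal N$ bounds the number of neighbors. The threshold has to be chosen, and the eigensolver performs local solves of its own. The standard estimates for their number involve spectral gaps, or else a random start and the size of the subdomain [13].

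Multipreconditioned CG (MPCG) [5, 11] instead uses the contributions $H^sr$ to the preconditioned residual as separate search directions. Spillane [21] made this adaptive through a test that detects slow convergence, with the aim of obtaining the benefits of GenEO without eigenvalue problems. In experiments the method uses few local solves [21] and handles large problems [3]. Its analysis does not say how often the test fails [21, Remark 6]. Two questions arise. Can a coarse space built during the iterations be guaranteed to be as small and as effective as that of GenEO? And what is the smallest number of local solves that any method can guarantee?

Both questions are addressed here. Let $m_s(\tau)$ be the number of eigenvalues of $H^sA$ that exceed $1/\tau$. For BDD, with $H^s$ normalized as in section 4.1, this is the number of GenEO eigenvalues of subdomain $s$ in $(0,\tau)$. For a tolerance $0<\varepsilon\le1/2$, set

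$$
L:=\ln\frac2\varepsilon,\qquad k_s:=\min_{0<\tau\le1}\Big\{m_s(\tau)+L\sqrt{\mathcal N/\tau}\Big\},\qquad K:=\sum_{s=1}^N k_s. \tag{1.1}
$$

Up to a factor depending on $\mathcal N$, the number $k_s$ is the bound of [2] for CG on an isolated problem with the large eigenvalues of subdomain $s$. The results, all in exact arithmetic, are the following.

1. A deterministic algorithm that knows nothing about the local spectra reaches relative energy error $\varepsilon$ with $O(k_s+\log(NK))$ search directions from subdomain $s$ (Theorem 3.1). For BDD and $\varepsilon\le1/N$, it performs $O(\mathcal N^2(n_0+K))$ local solves in total, where $n_0$ is the total dimension of the local kernels (Theorem 4.2). The mesh and the coefficients enter only through $n_0$ and (1.1).
2. For small $\varepsilon\le 1/N$, the order $K$ is necessary in the worst case, even with randomization (Theorem 5.1). The hard problems are algebraic and consist of uncoupled pairs of subdomains. So, for bounded $\mathcal N$, coupling the subdomains does not raise the order of the cost.
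3. For a given $\tau\le 1$, a second algorithm adds at most $m_s(\tau)$ coarse vectors in subdomain $s$ and takes $O(L\sqrt{\mathcal N/\tau})$ global steps (Theorem 3.2).
4. On some problems the second algorithm needs $O(NL)$ local solves, while CG, MPCG and the algorithms of [21], which precondition in every subdomain at every iteration, need at least of order $N^2$ (Theorem 5.3).

The new algorithms use a different test from that of [21]. Only local solves and search directions are optimized. The cost of the small Galerkin systems is not counted, and the number of synchronizations can grow with $N$. Theorem 5.3 shows that a deterministic solver can avoid this growth only by making a number of local solves proportional to the size of a subdomain interface.

Several ingredients come from elsewhere. Subdomains are selected by their residuals in greedy Schwarz methods [12] and in online enrichment of multiscale bases [6, 7]. Acceleration by minimizing along a weighted sum of past gradients goes back to Nemirovski [18]; see also [10, 17]. Randomized coordinate methods attain a sum of square roots of local smoothness constants [1, 19], and gradient sliding [14] calls different parts of a problem at different rates. In the present setting those constants are the *largest* eigenvalues of the $H^sA$, which are the ones that heterogeneities inflate.

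For a single matrix accessed by products, lower bounds are known in terms of the condition number [4, 8, 18, 20] and of the number of outlying eigenvalues [9]. Here the inverses of the local matrices are also available to the solver. Moreover, the dimension of the hard problem must be proportional to the number of solves, whereas it is quadratic in [20]. A separate argument is therefore given.

Section 2 introduces the test and proves three lemmas. Section 3 presents and analyzes the two algorithms in an abstract setting. Section 4 applies them to BDD and counts local solves. Section 5 contains the lower bounds.

## 2. Nested minimization spaces and a local test

Write $\|y\|_B^2=\langle By,y\rangle$ for a symmetric positive semidefinite matrix $B$. Four assumptions are made:

- **(A1)** $A\in\mathbb R^{n\times n}$ is symmetric positive definite.
- **(A2)** $H=\sum_{s=1}^NH^s$, where each $H^s$ is symmetric positive semidefinite.
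- **(A3)** $\mathcal U\subset\mathbb R^n$ is a subspace, and $\|e\|_A\le\|Ae\|_H$ whenever $e$ is $A$-orthogonal to $\mathcal U$.
- **(A4)** $\mathcal N\ge1$ satisfies $\|\sum_sv^s\|_A^2\le\mathcal N\sum_s\|v^s\|_A^2$ for all $v^s\in\operatorname{range}(H^s)$.

Assumption (A3) is a known lower bound on the spectrum, as in [21], scaled to $1$. The initial guess is zero.

For a subspace $V\supset\mathcal U$, called the minimization space, let $x(V)$ minimize $\|x_*-x\|_A$ over $V$. Set $e(V)=x_*-x(V)$ and $r(V)=Ae(V)$, so that $r(V)\perp V$. When vectors are appended to $V$, the minimizer is updated by $A$-orthogonalization, as in MPCG. An algorithm is thus specified by the vectors that it appends.

### 2.1. The test

Each index $s$ has a local space $W^s\subset V\cap\operatorname{range}(H^s)$, with $A$-orthogonal projection $P^s$. If $r=r(V)$ and $H^sr\ne0$, *testing* $s$ means computing

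$$
v^s:=(I-P^s)H^sr,\qquad t^s:=\frac{\|r\|_{H^s}^2}{\|v^s\|_A^2}. \tag{2.1}
$$

Since $r\perp W^s$, it holds that $\langle r,v^s\rangle=\|r\|_{H^s}^2>0$, so $v^s\neq0$. The quotient $t^s$ is a local counterpart of the one in [21, Remark 2]. A large value guarantees progress.

**Lemma 2.1.** *Let $0<\alpha_s\le t^s$ for $s$ in a set $\mathcal S$ of tested indices. If $V'\supset V$ contains $y=\sum_{s\in\mathcal S}\alpha_sv^s$, then*

$$
\|e(V)\|_A^2-\|e(V')\|_A^2\ge\frac1{\mathcal N}\sum_{s\in\mathcal S}\alpha_s\|r\|_{H^s}^2 .
$$

*Proof.* The sum on the right equals $c:=\langle r,y\rangle$. By (A4), $\|y\|_A^2\le\mathcal N\sum_s\alpha_s^2\|r\|_{H^s}^2/t^s\le\mathcal Nc$. Hence $\|e(V')\|_A^2\le\|e(V)-y/\mathcal N\|_A^2\le\|e(V)\|_A^2-c/\mathcal N$. □

A small value can occur only a limited number of times, provided that the right vector is appended afterwards.

**Lemma 2.2.** *Fix $s$ and $\tau>0$. Consider $c$ tests of $s$, made with local spaces $W_1,\dots,W_c$, that produce vectors $v_1,\dots,v_c$ and values smaller than $\tau$. If $(H^sA-\tau^{-1}I)v_i\in W_j$ for all $i<j$, then $c\le m_s(\tau)$.*

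*Proof.* The symmetric bilinear form $a(y,z)=\langle(H^sA-\tau^{-1}I)y,Az\rangle$ has positive index of inertia $m_s(\tau)$. Since $v_j$ is $A$-orthogonal to $W_j$, it holds that $a(v_i,v_j)=0$ for $i<j$.

If a test with residual $r$ produces $v$ and $t<\tau$, then

$$
\|v\|_A^2=\langle Av,H^sr\rangle\le\|Av\|_{H^s}\|r\|_{H^s}=\sqrt t\,\|Av\|_{H^s}\|v\|_A .
$$

Therefore $a(v,v)=\|Av\|_{H^s}^2-\tau^{-1}\|v\|_A^2>0$. The $v_i$ thus span a space of dimension $c$ on which $a$ is positive definite. □

The $v_i$ need not be close to eigenvectors. This is why no spectral gap and no dimension appear in the count.

### 2.2. Weighted sums of residuals

The next lemma is the source of the square roots in the convergence bounds.

**Lemma 2.3.** *Let $\mathcal U\subset V_0\subset\dots\subset V_k$, with errors $e_i$ and residuals $r_i$, and let $\delta_i^2=\|e_i\|_A^2-\|e_{i+1}\|_A^2$. Let $1=w_0\le\dots\le w_k$ and $g=\sum_{i<k}(w_{i+1}-w_i)r_i$. If*

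$$
\|g\|_H^2\le\gamma^2+\tfrac12\sum_{i<k}w_{i+1}^2\delta_i^2,
$$

*then $w_k^2\|e_k\|_A^2\le2(\gamma^2+\|e_0\|_A^2)$.*

*Proof.* Summation by parts gives

$$
A^{-1}g=\sum_{i<k}(w_{i+1}-1)(e_i-e_{i+1})+(w_k-1)e_k .
$$

The terms are $A$-orthogonal to each other and to $\mathcal U$. By (A3) and the inequality $(w-1)^2\ge w^2/2-1$,

$$
\|g\|_H^2\ge\|A^{-1}g\|_A^2\ge\tfrac12\sum_{i<k}w_{i+1}^2\delta_i^2+\tfrac12w_k^2\|e_k\|_A^2-\|e_0\|_A^2 .
$$

Comparison with the hypothesis ends the proof. □

## 3. Main result: Adaptive multipreconditioning with local budgets

### 3.1. Presentation of the algorithm

Algorithm 1 maintains a weighted sum $g$ of past residuals and two numbers for each index.

The number $\sigma_s$ sets the current threshold $\mathcal N/\sigma_s^2$ of the test. It increases at each failure, at the rate that balances the two terms in (1.1).

The number $\eta_s$ is a budget. It limits how far $g$ may move, in the seminorm of $H^s$, before $s$ must contribute again. A pass in which all local residuals are small compared with their budgets is called *idle*. It updates $g$ and creates no search direction.

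---

**Algorithm 1.** Adaptive multipreconditioning for $Ax_*=b$ with tolerance $\varepsilon$.

*Procedure* Visit($s$). Compute $v^s$ and $t^s$ from the current $r$ by (2.1).

- If $t^s<\mathcal N/\sigma_s^2$ (*failure*), append $v^s$ and $H^sAv^s$ to both $W^s$ and $V$, and set $\sigma_s\leftarrow\sigma_s+1/L$.
- Otherwise (*success*), append $v^s$ and $H^sg$ to $V$.

*Start-up.*

1. Set $V=\mathcal U$, $g=0$, $w=1$, and $W^s=\{0\}$, $\sigma_s=\sqrt{\mathcal N}$ for all $s$.
2. Set $r=r(V)$. If $r=0$, return $x(V)$. Otherwise visit an index $s$ that maximizes $\|r\|_{H^s}$. Repeat this line until a visit succeeds.
3. With the last $r$ and $s$, set $\gamma=\|r\|_{H^s}/\sigma_s$. Set $\eta_1=\dots=\eta_N=\gamma/\sqrt N$.

*Main loop.* While $w<2/\varepsilon$:

4. Set $r=r(V)$ and $\mathcal M=\{s:\ w\|r\|_{H^s}>3\sigma_s\eta_s\}$.
5. If $\mathcal M\ne\emptyset$, visit all $s\in\mathcal M$ in parallel with this $r$. Set $\eta_s\leftarrow2\eta_s$ for each success.
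6. If $\mathcal M=\emptyset$ (*idle pass*), let $h=1/(6\max_s\sigma_s)$. Set $g\leftarrow g+hwr$, then $w\leftarrow(1+h)w$ and $\eta_s\leftarrow(1-3h\sigma_s)\eta_s$ for all $s$.

Return $x(V)$.

---

### 3.2. Convergence result

**Theorem 3.1.** *Assume (A1)–(A4) and let $0<\varepsilon\le1/2$. Algorithm 1 terminates, and its output $x$ satisfies $\|x_*-x\|_A\le\varepsilon\|x_*\|_A$. Each visit to $s$ appends two vectors of $\operatorname{range}(H^s)$, and the number $\nu_s$ of these visits satisfies*

$$
\nu_s\le10k_s+9+\log_2(NK). \tag{3.1}
$$

*If moreover $\varepsilon\le1/N$, then $\sum_s\nu_s\le23K$.*

*Proof.* Note that $1<L\le k_s$.

*Number of failures.* Let $\tau$ attain the minimum that defines $k_s$. A failure that occurs while $\sigma_s\ge\sqrt{\mathcal N/\tau}$ has $t^s<\tau$, and it puts $(H^sA-\tau^{-1}I)v^s$ into $W^s$. By Lemma 2.2 there are at most $m_s(\tau)$ such failures.

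Every failure increases $\sigma_s$ by $1/L$, so there are at most $L\sqrt{\mathcal N/\tau}-L\sqrt{\mathcal N}+1$ others. The total number $f_s$ of failures thus satisfies, at all times,

$$
f_s\le k_s,\qquad L\sigma_s=L\sqrt{\mathcal N}+f_s\le k_s+1 . \tag{3.2}
$$

In particular $\sigma_s\le2K$, and the start-up ends. If it ends with $r=0$, there is nothing more to prove.

Otherwise let $E\le\|x_*\|_A$ be the $A$-norm of the error associated with the residual in line 3. By (A3), the chosen index has $\|r\|_{H^s}^2\ge E^2/N$. Lemma 2.1 with $\alpha_s=\mathcal N/\sigma_s^2$ gives $\gamma\le E$. Hence

$$
\frac{E}{2K\sqrt N}\le\gamma\le E. \tag{3.3}
$$

*Number of successes.* Consider a pass of the main loop with set of successes $\mathcal S$, and let $\delta^2$ be the decrease of the squared error during this pass. Lemma 2.1 with $\alpha_s=\mathcal N/\sigma_s^2$ gives $\delta^2\ge\sum_{s\in\mathcal S}\|r\|_{H^s}^2/\sigma_s^2$. By the definition of $\mathcal M$, each doubled budget is less than $\frac23w\|r\|_{H^s}/\sigma_s$. So, at the end of the pass,

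$$
\sum_{s\in\mathcal S}\eta_s^2\le\tfrac49w^2\delta^2 . \tag{3.4}
$$

Since $w<e^L$, it follows that $\eta_s\le e^LE$ just after any success of $s$.

A lower bound on $\eta_s$ at the same moment is derived next. Every $h$ is at most $1/6$, so $\ln(1+h)\ge6h/7$. The values of $h$ used so far therefore sum to at most $7L/6$. Use $1-u\ge4^{-u}$ for $0\le u\le1/2$, together with (3.2). It follows that the idle passes have multiplied $\eta_s$ by at least $2^{-7(k_s+1)}$ in total. After the $p$th success of $s$ in the main loop, (3.3) then yields

$$
2^{p-7(k_s+1)}\frac{E}{2NK}\le\eta_s\le e^LE .
$$

Thus $p\le9k_s+8+\log_2(NK)$. Adding $f_s$ and the one success of the start-up gives (3.1). Since $h\ge1/(12K)$, the idle passes are also finite in number, and the algorithm terminates.

If $\varepsilon\le1/N$, then $\log_2(NK)=2\log_2N+\log_2(K/N)\le3L+K/N$. Summing (3.1) and using $N\le NL\le K$ gives $\sum_s\nu_s\le23K$.

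*Accuracy.* Let $V_i$ and $w_i$ be the values after $i$ passes of the main loop, $i=0,\dots,k$. The final $g$ is the vector in Lemma 2.3.

Fix $s$. Let $g_1,\dots,g_p$ be the values of $g$ at its successes in the main loop, and let $\eta_{s,1},\dots,\eta_{s,p}$ be the budgets just after them. Set $g_0=0$, $g_{p+1}=g$ and $\eta_{s,0}=\gamma/\sqrt N$.

In an idle pass $\|hwr\|_{H^s}\le3h\sigma_s\eta_s$, which is exactly the amount removed from $\eta_s$. Budgets remain positive, so

$$
\|g_{j+1}-g_j\|_{H^s}\le\eta_{s,j},\qquad j=0,\dots,p.
$$

Moreover, $g_{j+1}-g_j$ is a combination of residuals of spaces that contain $H^sg_j$. It is therefore orthogonal to $H^sg_j$, and

$$
\|g\|_{H^s}^2=\sum_{j=0}^p\|g_{j+1}-g_j\|_{H^s}^2\le\sum_{j=0}^p\eta_{s,j}^2 .
$$

Summing over $s$ and applying (3.4) to each pass gives $\|g\|_H^2\le\gamma^2+\frac49\sum_iw_{i+1}^2\delta_i^2$. By Lemma 2.3 and (3.3), $w_k^2\|e_k\|_A^2\le4E^2$. The result follows from $w_k\ge2/\varepsilon$. □

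*Remark 1.* If line 5 visits only one element of $\mathcal M$, then Lemma 2.1 is used for single indices only. Theorem 3.1 then holds with $\mathcal N=1$ under (A1)–(A3) alone, so it also covers preconditioners that are not local.

### 3.3. Alternate algorithm: A coarse space no larger than that of GenEO

All search directions of Algorithm 1 are local, so its minimization space may be large. If a threshold is prescribed, the local vectors can be reserved for failures, and one vector per failure is enough.

---

**Algorithm 2.** Adaptive multipreconditioning with threshold $\tau\in(0,1]$.

Set $V=\mathcal U$ and $W^s=\{0\}$ for all $s$. Repeat until $J:=\lceil L\sqrt{2\mathcal N/\tau}\,\rceil$ global steps have been made:

1. Set $r=r(V)$. Test all $s$ with $H^sr\ne0$, and let $\mathcal M=\{s:\ t^s<\tau\}$.
2. If $\mathcal M\ne\emptyset$, append $(H^sA-\tau^{-1}I)v^s$ to $W^s$ and to $V$ for each $s\in\mathcal M$.
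3. If $\mathcal M=\emptyset$ (*global step*), append $Hr$ to $V$.

Return $x(V)$.

---

**Theorem 3.2.** *Assume (A1)–(A4). In Algorithm 2, index $s$ belongs to $\mathcal M$ at most $m_s(\tau)$ times, so $\dim W^s\le m_s(\tau)$. After $j$ global steps,*

$$
\|e(V)\|_A\le\sqrt2\,\Big(1-\sqrt{\tau/(2\mathcal N)}\Big)^j\|x_*\|_A .
$$

*In particular, the output has relative error at most $\varepsilon$.*

*Proof.* The first claim is Lemma 2.2.

For $i<j$, let $V_i$ be the space just before global step $i+1$, and let $V_j$ be the space just after global step $j$. Since $Hr_i\in V_{i+1}$, the residuals $r_i$ are pairwise $H$-orthogonal. At a global step $\sum_sv^s\in Hr_i+V_i$, so Lemma 2.1 with $\alpha_s=\tau$ gives $\|r_i\|_H^2\le(\mathcal N/\tau)\delta_i^2$.

Let $\theta=\sqrt{\tau/(2\mathcal N)}$ and $w_i=(1-\theta)^{-i}$, so that $w_{i+1}-w_i=\theta w_{i+1}$. Then

$$
\|g\|_H^2=\theta^2\sum_{i<j}w_{i+1}^2\|r_i\|_H^2\le\tfrac12\sum_{i<j}w_{i+1}^2\delta_i^2 ,
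$$

and Lemma 2.3 applies with $\gamma=0$. □

*Remark 2.* Lemma 2.2 does not require the tests to share a right-hand side. Suppose that several systems with the same matrix are solved, keeping the $W^s$ and restarting from $V=\mathcal U+\sum_sW^s$. Then $m_s(\tau)$ bounds the failures of $s$ over the whole sequence.

## 4. Application: Balancing domain decomposition

### 4.1. Notation and verification of the assumptions

The interface unknowns are covered by sets $\Gamma^1,\dots,\Gamma^N$, with restriction matrices $R^s$. A *BDD problem* consists of a right-hand side, symmetric positive semidefinite matrices $S^s$ (the local Schur complements), and positive diagonal matrices $D^s$. It is required that

$$
A=\sum_sR^{s\top}S^sR^s\ \text{ be positive definite},\qquad\sum_sR^{s\top}D^sR^s=I .
$$

Two subdomains are neighbors if their sets $\Gamma^s$ intersect. Let $\operatorname{dist}$ be the resulting graph distance, and let $\mathcal N$ be the largest number of neighbors of a subdomain, itself included.

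A *local solve* in subdomain $s$ is the application to one vector of $S^s$ (a Dirichlet solve) or of its pseudoinverse $S^{s\dagger}$ (a Neumann solve). As usual, bases of the kernels of the $S^s$ are given. Their dimensions are denoted by $n_0^s$, and $n_0=\sum_sn_0^s$.

Let $\mathcal U^s=R^{s\top}D^s\ker(S^s)$ and $\mathcal U=\sum_s\mathcal U^s$. With $\Pi^s$ the $A$-orthogonal projection whose kernel is $\mathcal U^s$, define

$$
H^s:=\Pi^sR^{s\top}D^sS^{s\dagger}D^sR^s\Pi^{s\top}.
$$

For $r\perp\mathcal U$, the vector $H^sr$ differs from the usual BDD contribution by an element of $\mathcal U^s$, so it generates the same minimization spaces. The GenEO eigenvalue problem of [23] is

$$
\widehat S^sp=\lambda B^sp,\qquad\widehat S^s:=(D^s)^{-1}S^s(D^s)^{-1},\quad B^s:=R^sAR^{s\top}. \tag{4.1}
$$

The following facts are standard [15, 23]. A proof is included because of the projections $\Pi^s$.

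**Lemma 4.1.** *Assumptions (A1)–(A4) hold, and $m_s(\tau)$ is the number of eigenvalues of (4.1) in $(0,\tau)$.*

*Proof.* (A1) and (A2) are clear. If $r=Ae\perp\mathcal U$, then $\Pi^{s\top}r=r$ and $D^sR^sr\in\operatorname{range}(S^s)$. Hence

$$
\|e\|_A^2=\sum_s\langle D^sR^sr,R^se\rangle\le\sum_s\|r\|_{H^s}\|R^se\|_{S^s}\le\|r\|_H\|e\|_A ,
$$

which is (A3).

Vectors $v^s\in\operatorname{range}(H^s)$ are supported in $\Gamma^s$, so at most $\mathcal N$ of them are nonzero on a given $\Gamma^{s'}$. This gives $\|R^{s'}\sum_sv^s\|_{S^{s'}}^2\le\mathcal N\sum_s\|R^{s'}v^s\|_{S^{s'}}^2$. Summing over $s'$ yields (A4).

Finally, let $(\lambda_k,p_k)$ be $B^s$-orthonormal eigenpairs of (4.1). Then

$$
\Pi^sR^{s\top}=R^{s\top}\sum_{\lambda_k>0}p_kp_k^\top B^s=R^{s\top}\sum_{\lambda_k>0}\lambda_k^{-1}p_kp_k^\top\widehat S^s .
$$

Since $\widehat S^sD^sS^{s\dagger}D^s\widehat S^s=\widehat S^s$, it follows that $H^s=\sum_{\lambda_k>0}\lambda_k^{-1}(R^{s\top}p_k)(R^{s\top}p_k)^\top$. The vectors $R^{s\top}p_k$ are $A$-orthonormal, so the nonzero eigenvalues of $H^sA$ are these $\lambda_k^{-1}$. □

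### 4.2. The number of local solves

Both algorithms examine every local residual at every pass. Recomputing the $H^sr$ would cost $N$ local solves each time. This is avoided by storing the images of the local vectors that span $V$. Such storage is used for $A$ in [11, 21], and for residual norms in reduced basis methods.

**Theorem 4.2.** *Consider any BDD problem and $0<\varepsilon\le1/2$.*

1. *Algorithm 1 can be run so that subdomain $s$ performs at most*
$$
1+2\sum_{\operatorname{dist}(s,s')\le2}\big(n_0^{s'}+2\nu_{s'}\big)
$$
*local solves, with $\nu_{s'}$ bounded by (3.1). If $\varepsilon\le1/N$, the total is at most $\mathcal N^2(2n_0+93K)$.*

2. *Algorithm 2 can be run so that subdomain $s$ performs at most*
$$
(\mathcal N+3)\Big(J+1+\sum_{\operatorname{dist}(s,s')\le3}\big(n_0^{s'}+m_{s'}(\tau)\big)\Big)
$$
*local solves.*

*Proof.* To *store* a vector $y$ is to compute $Ay$ and all the $H^sAy$. Suppose that $y$ is supported in $\Gamma^{s'}$. Then $Ay$ takes one Dirichlet solve in each neighbor of $s'$. If $\operatorname{dist}(s,s')>2$, then $R^sAy=0$ and so $H^sAy=0$. Otherwise $H^sAy$ takes one Neumann solve.

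The basis vectors of the $\mathcal U^s$ are stored first. Once their images under $A$ are known, the $\Pi^s$ can be applied without local solves. The vectors $H^sb$ are then computed with one solve per subdomain.

Suppose that $V$ and the $W^s$ are spanned by stored vectors. The Galerkin system for $x(V)$ is then available. Both $r$ and $g$ are known linear combinations of $b$ and of the stored $Ay$. So $H^sr$, $H^sg$ and $v^s$ are obtained without any local solve.

In a visit, $v^s$ is stored, which provides $t^s$ and $H^sAv^s$. The second appended vector is then stored too. This proves the first bound. At most $\mathcal N^2$ subdomains lie within distance $2$ of a given one. For $\varepsilon\le1/N$ the total is therefore at most $N+2\mathcal N^2(n_0+46K)$, and $N\le K$.

For Algorithm 2, the vectors $AH^sb$ and $AH^sAy$ are computed as well, for each $s$. Then $Av^s$ is a combination of known vectors, and the tests require no solve. Treating $b$ or one vector $y$ costs at most $\mathcal N+2$ solves in any one subdomain. If $y$ is supported in $\Gamma^{s'}$, only subdomains within distance $3$ of $s'$ are involved. A failure in $s'$ needs one more solve there, to form $H^{s'}Av^{s'}$. There are $J$ global vectors, and Theorem 3.2 bounds the failures. □

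### 4.3. Connection with previous work

Let $M(\tau)=\sum_sm_s(\tau)$. The table lists upper bounds on the total number of local solves. The term $n_0$ and all factors that depend only on $\mathcal N$ are omitted.

| Method | Local solves |
|---|---|
| Projected CG, by [2, 23] | $\min_\tau\{NM(\tau)+NL\tau^{-1/2}\}$ |
| GenEO [23] | $M(\tau)+NL\tau^{-1/2}$, plus those of the eigensolver |
| Algorithm 2 | $M(\tau)+NL\tau^{-1/2}$ |
| Algorithm 1, for $\varepsilon\le1/N$ | $\sum_s\min_\tau\{m_s(\tau)+L\tau^{-1/2}\}$ |

Algorithm 2 has the bound that GenEO would have if its eigenvectors were free. By Lemma 4.1, its local coarse space $\mathcal U^s+W^s$ has dimension at most that of the local GenEO space. Algorithm 1 attains this bound for the best threshold without being told what it is, and it does so separately in each subdomain.

## 5. Lower bounds

In this section a *solver* receives $b$, the $R^s$ and the $D^s$. It has access to the $S^s$ only through local solves. All other computations are free and unrestricted. The $S^s$ in the examples are nonsingular, so $n_0=0$.

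### 5.1. The number of local solves

Let $N$ be even. For each $s$ prescribe a sequence $\mu_1^s\ge\mu_2^s\ge\dots\ge4$, the same for subdomains $2j-1$ and $2j$. Let $\mathcal C$ be the class of BDD problems with $\mathcal N=2$ and nonsingular $S^s$ in which the $i$th largest eigenvalue of $H^sA$ is at most $\mu_i^s$, for all $i$ and $s$. Set

$$
\bar k_s:=\min_{m\ge0}\Big\{m+L\sqrt{2\mu^s_{m+1}}\Big\}.
$$

Taking $\tau=1/\mu_{m+1}^s$ in (1.1) shows that $k_s\le\bar k_s$ on $\mathcal C$.

**Theorem 5.1.** *Let $\varepsilon\le1/N$ be small enough that $L\ge40$. Consider a solver, possibly randomized, whose output satisfies $\mathbb E\|x_*-x\|_A^2\le\varepsilon^2\|x_*\|_A^2$ on every problem of $\mathcal C$. On some problem of $\mathcal C$, its expected number of local solves is at least $\frac1{1600}\sum_s\bar k_s$.*

Together with Theorem 4.2, this shows that the worst-case cost on $\mathcal C$ is $\Theta(\sum_s\bar k_s)$, with absolute constants, and that Algorithm 1 attains it. The constants have not been optimized.

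The proof rests on a lemma about random unitary matrices. It uses the fact that the unexplored part of an invariant random matrix is again invariant, as do [4, 20]. A *query* is a product of $O$ or $O^*$ with one vector.

**Lemma 5.2.** *Let $O$ be Haar distributed on the unitary group of $\mathbb C^d$. Let $f$ be a unit vector, $0<\rho<1$, and $y=(I-\rho O)^{-1}f$. A randomized procedure makes at most $q\ge1$ adaptive queries, where $d\ge2q+1$. It then either gives up or returns a vector $\hat y$. If the event $\mathcal B$ that it returns a vector has probability at least $1/2$, then*

$$
\mathbb E\big[\mathbf 1_{\mathcal B}\|y-\hat y\|^2\big]\ge10^{-3}\rho^{8q+2}\,\mathbb E\|y\|^2 .
$$

*Proof.* Let $\mathcal F_k$ be generated by the random choices of the procedure and the first $k$ answers. At that stage $O$ is known on a subspace $\mathcal X$, with image $\mathcal Y$. Known components of an input can be removed, and missing queries can be added. So it may be assumed that exactly $q$ queries are made, each of one of two kinds:

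- $u=Ov$ for a chosen unit vector $v\perp\mathcal X$;
- $v=O^*u$ for a chosen unit vector $u\perp\mathcal Y$.

Let $P$ be the orthogonal projection onto $\mathcal X$, and set

$$
C=OP,\qquad T=(I-\rho C)^{-1},\qquad\phi_k=(I-P)Tf .
$$

A query replaces $C$ by $C+uv^*$ and $P$ by $P+vv^*$.

By invariance of the Haar measure and induction, given $\mathcal F_k$, the matrix $O-C$ is a uniformly distributed isometry from $\mathcal X^\perp$ onto $\mathcal Y^\perp$. The next answer is thus uniform on the unit sphere of a space of dimension $p=d-k$. In particular, the conditional laws of $O-C$ and of $uv^*$ are invariant under multiplication by any $\zeta\in\mathbb C$ with $|\zeta|=1$. This will be combined with subharmonicity: if $\Phi$ is holomorphic near the closed unit disc, with scalar or vector values, then

$$
\frac1{2\pi}\int_0^{2\pi}\ln\|\Phi(e^{i\vartheta})\|\,d\vartheta\ge\ln\|\Phi(0)\|. \tag{5.1}
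$$

All logarithms below are bounded from above, so their expectations are defined.

*The conditional variance.* Averaging $(C+\zeta(O-C))^j$ over $\zeta$ gives $\mathbb E[O^j|\mathcal F_k]=C^j$ for $j\ge0$. Hence $\mathbb E[y|\mathcal F_k]=Tf$. Moreover $y-Tf=\rho(I-\rho O)^{-1}O\phi_k$, so the expansion of the Poisson kernel gives

$$
\|y-Tf\|^2=\frac{\rho^2}{1-\rho^2}\sum_{j\in\mathbb Z}\rho^{|j|}\phi_k^*O^j\phi_k .
$$

Since $C\phi_k=0$, only the term $j=0$ has a nonzero conditional mean. Therefore

$$
\mathbb E\big[\|y-Tf\|^2\,\big|\,\mathcal F_k\big]=\frac{\rho^2}{1-\rho^2}\|\phi_k\|^2 . \tag{5.2}
$$

For $k=0$ this gives $\mathbb E\|y\|^2=1/(1-\rho^2)$. The mean conditional variance does not increase with $k$, so $\mathbb E\|\phi_q\|^2\le1$. It remains to show that $\phi_k$ cannot decay quickly.

*An auxiliary determinant.* Let $\Theta_k:\mathcal Y^\perp\to\mathcal X^\perp$ be the restriction of $(I-P)T$. For $u\perp\mathcal Y$, the vector $z=Tu=u+\rho Cz$ satisfies $\|z\|^2=\|u\|^2+\rho^2\|Pz\|^2$. So $\|\Theta_k\|\le1$.

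From $C^*C=P$ it follows that

$$
(\rho I-C^*)T=\rho(I-P)T-C^* .
$$

As a map from $\mathcal Y\oplus\mathcal Y^\perp$ to $\mathcal X\oplus\mathcal X^\perp$, the right-hand side is block triangular. Its diagonal blocks are an isometry and $\rho\Theta_k$. Hence

$$
\rho^{d-k}|\det\Theta_k|=\left|\frac{\det(\rho I-C)}{\det(I-\rho C)}\right| .
$$

When $C$ is replaced by $C+\zeta uv^*$, the quotient of determinants is holomorphic in $\zeta$ near the closed disc. By (5.1), the expected logarithm of its modulus does not decrease with $k$. It starts at $d\ln\rho$, so

$$
\mathbb E\ln|\det\Theta_k|\ge k\ln\rho . \tag{5.3}
$$

*The effect of one query.* Let $k<q$, so that $p-2\ge q$. Write $\phi=\phi_k$ and $\psi=\Theta_ku$. By the Sherman–Morrison formula, the update $C+\zeta uv^*$ leads to $\phi_{k+1}=\Phi(\zeta)$, where

$$
\Phi(\zeta)=(I-vv^*)\Big(\phi+\frac{\zeta\rho\,v^*\phi}{1-\zeta\rho\,v^*\psi}\,\psi\Big).
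$$

Suppose first that $u$ is chosen and $v$ is random. Then $\|\Phi(0)\|^2/\|\phi\|^2$ has the law $\mathrm{Beta}(p-1,1)$, whose logarithm has mean $-1/(p-1)$. By (5.1),

$$
\mathbb E\big[\ln\|\phi_{k+1}\|^2\,\big|\,\mathcal F_k\big]\ge\ln\|\phi\|^2-\frac1{p-1}.
$$

Suppose now that $v$ is chosen and $u$ is random. Let $Z$ be the orthogonal projection onto a subspace of $\mathcal X^\perp$ that has dimension $p-2$ and is orthogonal to $v$ and $\phi$. Since $Z\Phi(0)=0$, the function $(I-Z)\Phi(\zeta)+\zeta^{-1}Z\Phi(\zeta)$ is holomorphic. It has the same norm as $\Phi$ on the unit circle. Its squared norm at $0$ is

$$
\|(I-vv^*)\phi\|^2+\rho^2|v^*\phi|^2\|Z\psi\|^2\ge\rho^2\|Z\psi\|^2\|\phi\|^2 .
$$

Let $a_1,\dots,a_{p-2}$ be the largest singular values of $Z\Theta_k$. Interlacing and $\|\Theta_k\|\le1$ give $\prod_ia_i\ge|\det\Theta_k|$. In a basis of right singular vectors,

$$
\|Z\psi\|^2=\beta\sum_{i\le p-2}\omega_ia_i^2,\qquad\beta=\sum_{i\le p-2}|u_i|^2,\quad\omega_i=|u_i|^2/\beta .
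$$

Each $\omega_i$ has mean $1/(p-2)$. The law of $\beta$ is $\mathrm{Beta}(p-2,2)$, so $\mathbb E\ln\beta=-\frac1{p-1}-\frac1{p-2}$. Concavity of the logarithm then gives $\mathbb E[\ln\|Z\psi\|^2|\mathcal F_k]\ge\frac2q(\ln|\det\Theta_k|-1)$.

By (5.1), both kinds of query therefore satisfy

$$
\mathbb E\big[\ln\|\phi_{k+1}\|^2\,\big|\,\mathcal F_k\big]\ge\ln\|\phi_k\|^2+2\ln\rho+\frac2q\big(\ln|\det\Theta_k|-1\big).
$$

*Conclusion.* Let $X=\|\phi_q\|^2$. Summing over $k<q$ and using (5.3) gives $\mathbb E\ln X\ge4q\ln\rho-2$. Since $\ln X\le X$ and $\mathbb EX\le1$, it follows that $\mathbb E[\mathbf 1_{\mathcal B}\ln X]\ge4q\ln\rho-3$. Hence $\mathbb E[\ln X|\mathcal B]\ge8q\ln\rho-6$.

Jensen's inequality gives $\mathbb E[\mathbf 1_{\mathcal B}X]\ge\frac12e^{-6}\rho^{8q}$. Both $\mathcal B$ and $\hat y$ are determined by $\mathcal F_q$, and the conditional mean minimizes the mean square error. The claim now follows from (5.2). □

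*Proof of Theorem 5.1.* A random problem is built from $N/2$ independent pairs. The two subdomains of a pair share all their unknowns, have no other neighbor, and use $D^s=I/2$.

*Parameters.* Fix a pair and drop the index $s$. Set

$$
d=\lfloor\bar k/8\rfloor,\qquad q=\lceil\bar k/200\rceil,\qquad\mu=\mu_{4d},\qquad\rho=\frac{\sqrt\mu-1}{\sqrt\mu+1}\ge\frac13 .
$$

Since $\bar k\ge L\ge40$, it holds that $d\ge2q+1$. The definition of $\bar k$ with $m=4d-1$ gives $L\sqrt{2\mu}\ge\bar k/2$. Hence $\ln(1/\rho)\le4/\sqrt\mu\le12L/\bar k$, and

$$
10^{-3}\rho^{8q+2}\ge10^{-3}\,3^{-10}e^{-0.48L}>e^{-L}. \tag{5.4}
$$

*The local matrices.* Identify the $4d$ real unknowns of the pair with $\mathbb C^d\times\mathbb C^d$. With $O$ Haar distributed, define

$$
F=\frac{\sqrt\rho}{1-\rho}(I-O),\qquad Y_\pm=\begin{pmatrix}I&\pm F\\0&I\end{pmatrix},\qquad S^\pm=\tfrac12Y_\pm^*Y_\pm .
$$

Since $Y_\pm^{-1}=Y_\mp$, any Dirichlet or Neumann solve can be simulated with two queries. On the unknowns of the pair,

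$$
A=\operatorname{diag}(I,\ I+F^*F),\qquad H=\operatorname{diag}(I+FF^*,\ I).
$$

Each $H^\pm A$ has $4d$ nonzero eigenvalues, all at most $1+\|F\|^2\le\mu$. So the problem belongs to $\mathcal C$.

*The right-hand side.* Take $(0,\alpha f)$ on the pair, with $f$ a unit vector and $\alpha>0$. With $G=I-\rho O$, it holds that $I+F^*F=(1-\rho)^{-2}GG^*$. On the pair, the exact solution thus has $A$-norm $\alpha(1-\rho)\|y\|$, where $y=G^{-1}f$. An approximation with second block $x''$ has error at least $\alpha(1-\rho)\|y-\hat y\|$, where

$$
\hat y=\frac{G^*x''}{\alpha(1-\rho)^2}
$$

costs one query. Choose $\alpha$ so that $\alpha^2(1-\rho)^2\,\mathbb E\|y\|^2=1$. Then $\mathbb E\|x_*\|_A^2=N/2$. The mean square error of the solver is therefore at most $\varepsilon^2N/2\le e^{-L}$.

*The count.* Let $\nu$ be the number of local solves in the pair. Simulate the solver, treating the other pairs as internal randomness, and give up as soon as it requests more than $(q-1)/2$ solves in the pair. This is a procedure as in Lemma 5.2, with $\mathcal B=\{2\nu+1\le q\}$.

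If $\mathcal B$ had probability at least $1/2$, then (5.4) would make the mean square error exceed $e^{-L}$. So $\nu\ge q/2$ with probability above $1/2$, and $\mathbb E\nu\ge\bar k/800$. Summing over the pairs bounds the average cost from below, and some problem attains at least the average. □

### 5.2. The number of synchronizations

A *round* is a batch of local solves whose inputs depend only on the data and on earlier rounds. The next example imitates a stiff channel that crosses a chain of subdomains.

**Theorem 5.3.** *For all $N\ge4$ and $d\ge4$ there is a family of BDD problems with $\mathcal N=3$, at most $2d$ unknowns per subdomain, and $m_s(1)\le2$, for which the following hold.*

1. *A deterministic solver that reaches relative error $1/2$ on the whole family uses, on some member, at least $N-2$ rounds or more than $d/2-1$ local solves in one subdomain.*
2. *Started from zero, preconditioned CG, MPCG and the adaptive algorithms of [21] need at least $(N-1)/2$ iterations to reach that error on any member. With a Neumann solve in every subdomain at every iteration, this is at least $N(N-1)/2$ local solves.*
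3. *Algorithm 2 with $\tau=1$ reaches relative error $\varepsilon$ with $O(NL)$ local solves.*

*Proof.* The unknown is $x=(x_1,\dots,x_{N-1})$, where $x_j\in\mathbb R^d$ is shared by subdomains $j$ and $j+1$. Take $D^s=I/2$. The family is indexed by unit vectors $z_1,\dots,z_{N-1}\in\mathbb R^d$. With $\xi_j=\langle z_j,x_j\rangle$, define

$$
\|R^sx\|_{S^s}^2=(\xi_s-\xi_{s-1})^2+\sum_{j\in\{s-1,s\}}\Big(\|x_j\|^2-\xi_j^2+\frac{\xi_j^2}{4N^2}\Big),
$$

where terms that involve the index $0$ or $N$ are omitted. Let $b=(z_1,0,\dots,0)$.

The subspace where all $\xi_j$ vanish is invariant under $A$ and $H^s$, and so is its orthogonal complement. On the first, the eigenvalues of $H^sA$ are $0$ or $1/2$. On the second, $H^s$ has rank at most $2$. So $m_s(1)\le2$, and part 3 follows from Theorems 3.2 and 4.2.

Testing with $x=(z_1,\dots,z_{N-1})$ gives $\|x_*\|_A^2\ge\langle b,x\rangle^2/\|x\|_A^2\ge2N$. Any $x$ with $\xi_{N-1}=0$ has $\|x\|_A^2\ge\xi_1^2/(N-2)$, and therefore

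$$
\|x_*-x\|_A^2=\|x_*\|_A^2-2\xi_1+\|x\|_A^2\ge\|x_*\|_A^2-(N-2)>\tfrac12\|x_*\|_A^2 . \tag{5.5}
$$

Applying $A$ or an $H^s$ extends the support of a vector by at most one interface. So the $i$th iterate of each method in part 2 vanishes beyond interface $2i$, and part 2 follows from (5.5).

For part 1, suppose that the solver always uses at most $N-3$ rounds and at most $d/2-1$ solves per subdomain. Then at most $d-2$ inputs involve any given interface. Fix $z_1$ and construct the other vectors during the run.

When the inputs of round $i$ are submitted, choose $z_{i+1}$ orthogonal to the components on interface $i+1$ of all inputs so far. Subdomains $1,\dots,i+1$ are now determined and answer exactly. The others return their inputs unchanged. These answers are consistent with the later choices, because $S^s$ acts as the identity on vectors with $\xi_{s-1}=\xi_s=0$.

When the solver stops, $z_{N-1}$ is still free. Choose the remaining $z_j$ orthogonal to the corresponding components of all inputs and of the output. By (5.5), the output is not accurate enough. □

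## 6. Conclusion and perspectives

With a bounded number of neighbors and $\varepsilon\le1/N$, a BDD system can be solved with a number of local solves proportional to the sum of the CG bounds of its subdomains, plus the dimensions of their kernels. No eigenvalue problem or spectral information is needed, and this order is optimal on the classes of section 5.1. With a prescribed threshold, a coarse space no larger than that of GenEO can be built during the iterations.

Three points remain open. First, the analysis is in exact arithmetic and no experiments are reported. The stability of the stored images in section 4.2 and the cost of the Galerkin updates will decide the practical value of the algorithms. Second, the lower bounds concern algebraic problems, and finite element matrices may have structure that a solver can exploit. Third, part 1 of Theorem 5.3 applies only to deterministic solvers. It is not known here whether a randomized solver can combine $O(n_0+K)$ local solves with few synchronizations.
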